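\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Regret}{Regret}
\newcommand{\hgap}{\widehat{\gap}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{Bandit Principal Component Analysis with Many Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic bandit problem whose arms are the rank-$k$ orthogonal projections of $\R^d$. The expected reward of a projection $P$ is $\tr(PM)$, where $M$ is an unknown symmetric matrix with no restriction on its rank or its eigenvalue gaps. Linear bandit methods give regret of order $d^{3/2}k^{1/2}\sqrt T$, while the dimension of the set of arms suggests $dk\sqrt T$. We prove that for every $k\le d/2$ and $T\ge d^6$, the minimax regret is $d^{5/4}k^{3/4}\sqrt T$, up to logarithmic factors. The lower bound hides the subspace in which exploration is cheap. The matching policy first learns the cost of exploring each arm, and then runs a noisy subspace iteration on a rational function of $M$. We also show that the minimax simple regret is $dk/\sqrt T$, up to a logarithmic factor.
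\end{abstract}

\section{Introduction}

Principal component analysis (PCA) looks for the $k$-dimensional subspace that captures the most variance. In its sequential form, a subspace is chosen in each period and the data are then revealed. The optimal regret for this problem is known for every $k$ \citep{WK08,NKW16}. \citet{KN19} introduced the bandit form, in which the decision maker sees only one number, the variance captured. As far as we know, the published analyses of this feedback concern a single component, $k=1$.

In this paper, we determine the optimal regret of the stochastic problem for any number of components. There are two natural guesses. The problem is a linear bandit in dimension about $d^2$, and its set of arms has metric entropy about $dk$. This gives an upper bound of order $d^{3/2}k^{1/2}\sqrt T$. On the other hand, the arms form a curved manifold of dimension about $dk$, and a sphere of that dimension has regret of order $dk\sqrt T$. The answer is the geometric mean of the two.

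The following accounting explains the exponents. Learning which arms are within $\Delta$ of optimal costs regret $d^3k/\Delta$. Finding an $\varepsilon$-optimal arm among them takes $(dk)^2/\varepsilon^2$ more periods, each costing $\Delta$. The total,
\[
\frac{d^3k}{\Delta}+\frac{(dk)^2\Delta}{\varepsilon^2}+T\varepsilon ,
\]
has a minimum of order $d^{5/4}k^{3/4}\sqrt T$. We show that this plan can be carried out for every spectrum, and that no policy does substantially better.

\subsection{The Model}

Let $1\le k\le d/2$. The set of arms $\cG$ consists of all orthogonal projections of $\R^d$ of rank $k$. Playing $P_t\in\cG$ in period $t$ yields the reward
\[
\ip{M}{P_t}+\xi_t .
\]
Here $\ip AB=\tr(A^\top B)$, the errors $\xi_t$ are independent standard normal variables, and $M$ is an unknown symmetric matrix with operator norm $\norm M\le1$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M$, and let $P^*$ project onto its first $k$ eigenvectors. A policy $\pi$ chooses $P_t$ from the past observations and a random seed, and may depend on the horizon $T$. We define
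\[
\gap(P)=\ip{M}{P^*-P}\in[0,2k],\qquad \Regret(M,T,\pi)=\E\sum_{t=1}^T\gap(P_t).
\]

The convex hull of $\cG$ is $\cF=\{P:0\preceq P\preceq I,\ \tr P=k\}$, where $\preceq$ is the positive semidefinite order. By diagonalization and Carath\'eodory's theorem, each point of $\cF$ is a convex combination of at most $d$ arms. We write $\norm\cdot_F$ for the Frobenius norm, $|H|=(H^2)^{1/2}$, and $\sym(A)=(A+A^\top)/2$. The conjugate transpose of a complex matrix $X$ is $X^\dagger$. A \emph{Gaussian matrix} has independent standard normal entries, and a \emph{complex Gaussian matrix} has independent Gaussian real and imaginary parts. The letters $c$ and $C$ denote positive absolute constants. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. For matrices, these symbols refer to $\preceq$.

\subsection{Potential Applications}

The model describes a system that compresses a signal to $k$ coordinates and can monitor only the energy that it retains. One example is an antenna array that forms $k$ orthonormal beams and reads their total power, with $M$ the spatial covariance of the signal. A poor probe loses power, so exploration has a cost. When many sources have similar strength, $M$ has no useful gap after its $k$th eigenvalue.

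\subsection{Related Literature}

For linear bandits on the unit sphere, \citet{RT10} prove that the optimal regret is of order $d\sqrt T$. They write the regret of an arm as a squared distance, so that one quantity measures both the cost of exploring and the information gained. We use matrix forms of this device in Lemmas~\ref{lem:littleO} and~\ref{lem:local}. For $K$ arms in dimension $N$, phased elimination has regret $\sqrt{NT\log K}$ up to logarithmic factors in $T$ \citep[Chapter 22]{LS20}. Applied to a net of $\cG$, it gives the bound $d^{3/2}k^{1/2}\sqrt T$, which is the best earlier bound that we know for our problem at long horizons.

For $k=1$, \citet{LH21} obtain matching bounds of order $d\sqrt T$ when $M$ is positive semidefinite of rank one. \citet{H21} use the noisy power method of \citet{HP14} to obtain $\kappa^{3/2}d\sqrt T$, where $\kappa$ is the inverse relative eigengap. Their gap-free bounds for this method and its block version grow as $T^{2/3}$ or faster. They also treat low-rank rewards on the Frobenius ball, which is a different set of arms. In the adversarial problem with $k=1$, noiseless feedback and gains of rank $r$, \citet{BOS26} show that the optimal regret is $r\sqrt{dT}$ up to logarithmic factors.

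The closest precedent for our lower bound is the work of \citet{RH26} on bandit convex optimization. There, an unknown matrix hides the region in which an unknown target can be observed, and our instance adapts this idea. A hidden subspace also appears in \citet{BOS26}, where an adaptive adversary refines it. Our matrix is fixed in advance.

Our policy borrows from numerical linear algebra. Filters built from complex resolvents are used by \citet{P09}. \citet{AL17} give gap-free guarantees for stochastic subspace iteration, and \citet{DOR15} measure the progress of such iterations by a ratio of determinants. In those settings, a matrix product has no regret attached to it.

\subsection{Contributions and Organization}

Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} gives a policy that matches it. Table~\ref{tab} compares these results with earlier ones. Section~\ref{sec:simple} treats pure exploration, where the optimal error is smaller than the optimal average regret by a factor of about $(d/k)^{1/4}$.

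The case of many components does not reduce to that of one. For $k=1$, the reward is a Rayleigh quotient, and it remains a ratio of quadratic forms after a change of basis. For $k>1$, this structure is lost. Costly directions also lie on both sides of $\lambda_k$, and the number of components that can be explored cheaply at the same time is unknown.

Our results concern statistical cost only. The policy is not computationally efficient, and its analysis uses the normality of the errors.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|c|c|}
\hline
Source & Setting & Lower bound & Upper bound\\
\hline\hline
\citet{LH21} & $k=1$, rank one & $d\sqrt T$ & $d\sqrt T$\\
\citet{H21} & $k=1$, with an eigengap & $d\sqrt T$ & $\kappa^{3/2}d\sqrt T$\\
Elimination on a net & any $k$, any $M$ & -- & $d^{3/2}k^{1/2}\sqrt T$\\
\hline
This paper & any $k$, any $M$ & $d^{5/4}k^{3/4}\sqrt T$ & $d^{5/4}k^{3/4}\sqrt T$\\
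\hline
\end{tabular}
\caption{Stochastic regret at long horizons for $k\le d/2$, without logarithmic factors.}
\label{tab}
\end{table}

\section{Lower Bounds}
\label{sec:lower}

\begin{thm}[Lower Bound]\label{thm:lower}
There are absolute constants $c>0$ and $d_0$ with the following property. For $d\ge d_0$, $1\le k\le d/2$, $T\ge d^4$ and any policy $\pi$, there is an $M$ with $\norm M\le1$ such that
\[
\Regret(M,T,\pi)\ \ge\ c\,\frac{d^{5/4}k^{3/4}\sqrt T}{\log^4d}.
\]
\end{thm}

In this section, let $\ell=\log d$ and $c_1=10^{-6}$, and set
\begin{gather*}
m=\lfloor d/4\rfloor,\qquad n=\lfloor c_1d/\ell^2\rfloor,\qquad q=\min\{k,\lfloor n/4\rfloor\},\\
\eta=\frac{c_1m^{1/2}n^{3/4}}{q^{1/4}\ell\sqrt T},\qquad \omega^2=\frac{\eta m}{\sqrt{nq}},\qquad \Lambda=\frac{nq}{50\eta^2}.
\end{gather*}
For large $d_0$, we have $q\ge1$, $n\le m/4$, $q+n+m\le d/2$ and $\eta,\omega^2\le1/2$. The parameters are chosen so that
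\begin{equation}\label{eq:params}
\omega^2T\eta q=\frac{c_1^2m^2n}{\ell^2},\qquad \frac{T\eta q}{\Lambda\omega^2}=\frac{50c_1^2n}{\ell^2}.
\end{equation}

Let $Y\in\R^{n\times q}$ and $O\in\R^{m\times n}$ be independent and uniformly distributed among the matrices with orthonormal columns. Split $x\in\R^d$ into blocks $(u,a,b,z)$, the first three of sizes $q,n,m$. Define $M$ by
\[
x^\top Mx=\eta\,a^\top Yu-\tfrac12\norm{b-\omega Oa}^2 .
\]
Then $\norm M\le1$. The first term rewards knowledge of $Y$. The second penalizes the use of a direction $a$ for which $Oa$ is unknown.

Write $P_t=X_tX_t^\top$, where $X_t\in\R^{d\times k}$ has orthonormal columns, and let $U_t,A_t,B_t$ be its first three row blocks. The mean reward is
\begin{align}
\ip M{P_t}&=\eta\ip Y{A_tU_t^\top}-\tfrac12\norm{B_t-\omega OA_t}_F^2\notag\\
&=\eta\ip Y{A_tU_t^\top}+\omega\ip O{B_tA_t^\top}-\tfrac12\norm{B_t}_F^2-\tfrac12\omega^2\norm{A_t}_F^2 .\label{eq:linear}
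\end{align}
Thus, given either hidden matrix, each reward is a noisy linear measurement of the other. Let $\cH$ be the whole history, including the seed, and let
\[
\bar Y=\frac1T\sum_tA_tU_t^\top,\qquad N=\sum_tA_tA_t^\top,\qquad \cE=\sum_t\norm{B_t-\omega OA_t}_F^2 .
\]

The optimal mean reward is at least $\eta q/(2+\omega^2)\ge2\eta q/5$. To see this, take the span of the vectors $(u,Yu,\omega OYu,0)$ together with $k-q$ directions from the last block. Also, $A_tU_t^\top$ is an off-diagonal block of $P_t-I/2$, so its norm is at most $1/2$ and $\ip Y{\bar Y}\le q/2$.

Suppose, for a contradiction, that the regret averaged over $(Y,O)$ is at most $T\eta q/5$. The expected total reward is then at least $T\eta q/5$, which implies
\begin{equation}\label{eq:suppose}
\E\ip Y{\bar Y}\ge q/5,\qquad \E\,\cE\le T\eta q .
\end{equation}
We will derive incompatible bounds on the mutual information $I(O;\cH)$. We begin with two general inequalities. The first is the Gaussian mixture bound familiar from online regression \citep{KNg04}.

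\begin{lem}[Information in Adaptive Measurements]\label{lem:info}
Let $\theta$ be a random vector with $\norm\theta^2\le\rho$. Suppose that $\cH$ records $\ip{x_t}\theta+\xi_t$ for adaptively chosen vectors $x_t$, and let $V=\sum_tx_tx_t^\top$. Then, for every $v>0$,
\[
I(\theta;\cH)\le\frac\rho{2v}+\frac12\E\log\det(I+vV).
\]
\end{lem}
\begin{proof}
Let $p_\theta$ be the density of $\cH$ given $\theta$, and let $\bar p$ be its mixture under the auxiliary prior $N(0,vI)$. Then $I(\theta;\cH)\le\E\log(p_\theta/\bar p)$. By Bayes' rule, $p_\theta/\bar p$ is the ratio of the auxiliary posterior density to the auxiliary prior density at $\theta$. That posterior is normal with precision $v^{-1}I+V$, even though the measurements are adaptive. Bound its density by its maximum.
\end{proof}

\begin{lem}[Correlation Requires Information]\label{lem:corr}
Let $\Theta$ be a uniformly distributed $a\times b$ matrix with orthonormal columns, where $b\le a/4$. For any bounded matrix $Z$ determined by $\cH$,
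\[
\big(\E\ip\Theta Z\big)^2\le\frac8a\,I(\Theta;\cH)\;\E\norm Z_F^2 .
\]
\end{lem}
\begin{proof}
A Gaussian matrix has a polar decomposition $\Theta S$ with independent factors. By symmetry, $\E S=\kappa I$, and Fact (F2) of Appendix~\ref{app:facts} gives $\kappa\ge\sqrt a-\sqrt b\ge\sqrt a/2$. For a fixed matrix $Z$, Jensen's inequality yields
\[
\E e^{\ip\Theta Z}\le\E e^{\ip{\Theta S}Z/\kappa}\le e^{2\norm Z_F^2/a}.
\]
The Donsker--Varadhan inequality then gives $I(\Theta;\cH)\ge s\,\E\ip\Theta Z-2s^2\E\norm Z_F^2/a$ for every real $s$. Optimize over $s$.
\end{proof}

The next lemma shows that a policy which learns $Y$ must use many directions heavily. We count them by $\nu=\E\tr K$, where $K=N(N+\Lambda I)^{-1}$.

\begin{lem}[High Reward Requires Many Directions]\label{lem:many}
Under \eqref{eq:suppose}, we have $\nu\ge n/(200\ell)$.
\end{lem}
\begin{proof}
Since $\norm{\bar Y}_F^2\le q/4$,  Lemma~\ref{lem:corr} gives $I(Y;\cH)\ge nq/50$. By independence, $I(Y;\cH)\le I(Y;\cH\mid O)$. Apply Lemma~\ref{lem:info} given $O$, with $x_t=\eta A_tU_t^\top$, $\rho=q$ and $v=50/n$. We obtain $\E\log\det(I+vV)\ge nq/50$.

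The matrix $V$ has $q$ diagonal blocks of size $n$, one for each column of $Y$. Their sum is $\eta^2\sum_tA_tU_t^\top U_tA_t^\top\preceq\eta^2N$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality). Together with the concavity of $\log\det$, this gives $\log\det(I+vV)\le q\log\det(I+N/\Lambda)$. Hence
\begin{equation}\label{eq:logdet}
\E\log\det(I+N/\Lambda)\ge n/50 .
\end{equation}
Every eigenvalue $x$ of $N/\Lambda$ is at most $T/\Lambda\le d^2$. It therefore satisfies
\[
\log(1+x)\le\big(1+\log(1+x)\big)\frac x{1+x}\le4\ell\,\frac x{1+x}.
\]
Summing over the eigenvalues completes the proof.
\end{proof}

If these directions are used with a small penalty, then the chosen arms themselves disclose $O$.

\begin{lem}[Many Cheap Directions Reveal $O$]\label{lem:muchO}
Under \eqref{eq:suppose}, we have $I(O;\cH)\ge mn/(20000\,\ell)$.
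\end{lem}
\begin{proof}
Consider the ridge estimate
\[
\widehat O=\frac1\omega\Big(\sum_tB_tA_t^\top\Big)(N+\Lambda I)^{-1}=OK+Z,\qquad
Z=\frac1\omega\sum_t(B_t-\omega OA_t)A_t^\top(N+\Lambda I)^{-1}.
\]
The singular values of $[A_1\cdots A_T]^\top(N+\Lambda I)^{-1}$ have the form $s/(s^2+\Lambda)\le1/(2\sqrt\Lambda)$. Thus $\norm Z_F^2\le\cE/(4\Lambda\omega^2)$, and \eqref{eq:params} gives $\E\norm Z_F^2\le13c_1^2n/\ell^2$. By Lemma~\ref{lem:many},
\[
\E\ip O{\widehat O}\ge\nu-\sqrt{n\,\E\norm Z_F^2}\ge\nu/2,\qquad
\E\norm{\widehat O}_F^2\le2\nu+2\E\norm Z_F^2\le3\nu .
\]
Lemma~\ref{lem:corr} now yields $I(O;\cH)\ge m\nu/96$.
\end{proof}

For the opposite bound, we split each measurement into a part that lies in a subspace of small dimension and a part that is paid for in regret.

\begin{lem}[Little Regret Reveals Little About $O$]\label{lem:littleO}
Under \eqref{eq:suppose}, we have $I(O;\cH)\le11c_1mn/\ell$.
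\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:info} given $Y$, with $x_t=\omega B_tA_t^\top$, $\rho=n$ and $v=\ell/(c_1m)$. The subspace $\{OS:S\in\R^{n\times n}\}$ has dimension $n^2$. The component of $x_t$ orthogonal to it is $\omega(I-OO^\top)B_tA_t^\top$, whose norm is at most $\omega\norm{B_t-\omega OA_t}_F$. On every sample path, Fischer's inequality therefore gives
\[
\log\det(I+vV)\le n^2\log(1+v\tr V)+v\omega^2\cE .
\]
Moreover, $\tr V\le\omega^2\sum_t\norm{B_t}_F^2\le2\omega^2\cE+2\omega^4Tn$. Using \eqref{eq:params} and $\omega^4T\le c_1^2m^3\sqrt n/\ell^2$, we find that $1+v\,\E\tr V\le d^4$. By Jensen's inequality,
\[
I(O;\cH)\le I(O;\cH\mid Y)\le\frac n{2v}+2n^2\ell+\frac{v\omega^2T\eta q}2=\frac{c_1mn}\ell+2n^2\ell .
\]
The claim follows because $n\le5c_1m/\ell^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $11c_1<1/20000$, the last two lemmas contradict each other. Hence some $(Y,O)$ has regret greater than $T\eta q/5\gtrsim m^{1/2}(nq)^{3/4}\sqrt T/\ell$. It remains to use $m\gtrsim d$, $n\gtrsim d/\ell^2$ and $q\gtrsim k/\ell^2$.
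\end{proof}

\section{Matching Upper Bounds}
\label{sec:upper}

The notation of Section~\ref{sec:lower} is no longer in force. We assume $T\ge d^6$ and set
\[
\ell=\log T,\qquad\varepsilon=\frac{d^{5/4}k^{3/4}}{\sqrt T},\qquad\Delta=\varepsilon\sqrt{d/k},\qquad\cR=T\varepsilon .
\]
Then $\varepsilon\le\Delta\le1$, and
\begin{equation}\label{eq:budget}
\frac{d^3k}\Delta=\frac{(dk)^2\Delta}{\varepsilon^2}=\cR,\qquad d^4k\le\cR .
\end{equation}

The policy has three phases. The first estimates the cost of every arm. These estimates allow the second phase to try several values of a scale parameter $\delta$, each under a fixed budget. The procedures named below are specified in the proofs of the indicated lemmas, and $C_0$ is a sufficiently large absolute constant.

\bigskip
\noindent\underline{\textsc{Priced Subspace Iteration (PSI)}}
\begin{enumerate}
\item \textbf{Pricing.} Compute a rough estimate $\widehat M$ (Lemma~\ref{lem:prices}), and let $\hgap$ be its gap function. From now on, a play of $P$ is \emph{charged} $\hgap(P)+\Delta$.
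\item \textbf{Exploration.} For each $\delta\in[\Delta/k,4]$ of the form $2^j\Delta$ with $j$ an integer, set $p=\max\{1,\Delta/\delta\}$ and carry out $\lceil\log_2T\rceil$ independent trials. A trial has three steps.
\begin{enumerate}
\item \emph{Preconditioning.} Estimate $M-\lambda_kI$ at resolution $\delta$ (Lemma~\ref{lem:precond}).
\item \emph{Global search.} If $\delta\le\Delta$, run a noisy subspace iteration (Lemma~\ref{lem:global}).
\item \emph{Local search.} Refine the result and output an arm (Lemma~\ref{lem:local}).
\end{enumerate}
Abandon a trial if a step cannot be carried out, or if its total charge would exceed $C_0\ell^3\cR$.
\item \textbf{Exploitation.} Run the upper confidence bound (UCB) algorithm on the arms that were output. If there are none, play any arm.
\end{enumerate}

\begin{thm}[Regret Under PSI]\label{thm:upper}
There is an absolute constant $C$ such that for $1\le k\le d/2$, $T\ge d^6$ and $\norm M\le1$,
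\[
\Regret(M,T,\mathrm{PSI})\le C\,d^{5/4}k^{3/4}\sqrt T\,\log^5T .
\]
\end{thm}

\subsection{Proof of Theorem~\ref{thm:upper}}

In the analysis, we let the first two phases run to completion. Stopping them at period $T$ can only reduce the regret. The first phase is an elimination algorithm, and we defer it to Appendix~\ref{app:prices}.

\begin{lem}[Prices]\label{lem:prices}
With probability at least $1-1/T$, the pricing phase incurs regret $O(\ell\cR)$ and returns $\widehat M$ with $\norm{\widehat M}\le1$ such that $\hgap(P)+\Delta\asymp\gap(P)+\Delta$ for all $P\in\cF$.
\end{lem}

We condition on this event until the end of the proof. Let $H=M-\lambda_kI$, with eigenvalues $h_i=\lambda_i-\lambda_k\in[-2,2]$. In an eigenbasis of $M$, define
\[
e_i(P)=\begin{cases}1-P_{ii},&i\le k,\\P_{ii},&i>k,\end{cases}
\qquad \mu(P)=\sum_{i\le k}e_i(P)=\sum_{i>k}e_i(P).
\]
Then $\gap(P)=\sum_i|h_i|e_i(P)$ on $\cF$. If $P$ is a projection, then $e_i(P)$ is the $i$th diagonal entry of $(P-P^*)^2$. Hence
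\begin{equation}\label{eq:distance}
\gap(P)=\big\Vert\,|H|^{1/2}(P-P^*)\big\Vert_F^2,\qquad 2\mu(P)=\norm{P-P^*}_F^2\qquad(P\in\cG).
\end{equation}

Let $\gamma_j=\lambda_{k+1-j}-\lambda_{k+j}$ for $j\le k$. We analyze only the smallest $\delta$ in the grid for which $\gamma_p\le\delta$. It exists, because the largest grid value exceeds $2$. Note that $p\le k$ is a power of two, and that $\Delta\le p\delta$, with equality if $\delta\le\Delta$. For $P\in\cF$, minimality gives
\begin{equation}\label{eq:mu}
\mu(P)\le\begin{cases}2\gap(P)/\delta,&\delta>\Delta,\\2p+2\gap(P)/\delta,&\delta\le\Delta.\end{cases}
\end{equation}
Indeed, in the first case $\gamma_1>\delta/2$ and $\gap\ge\gamma_1\mu$. In the second case, either $2p>k\ge\mu$, or $\gamma_{2p}>\delta/2$ and $\gap\ge\gamma_{2p}(\mu-2p)$.

\paragraph{Cheap measurements.}
For $y>0$, put $D_y=|H|+yI$. The next lemma describes matrices whose inner product with $M$ can be observed at low cost.

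\begin{lem}[Differences of Good Arms]\label{lem:diff}
Let $p\le k$ and $y\ge\gamma_p$. Let $Z_1,Z_2\succeq0$ have equal traces, and suppose that $S=Z_1+Z_2$ satisfies $S\preceq I$ and $\tr(D_yS)\le py/2$. Then $(Z_1-Z_2)/2=P_1-P_2$ for some $P_1,P_2\in\cF$ with gaps at most $2py$.
\end{lem}
\begin{proof}
Let $B=(I-S)P^*(I-S)$. Since $0\preceq B\preceq I-S$, we have $0\preceq B+Z_j\preceq I$ for $j=1,2$. Both matrices have the same trace $k+\tau$, where $|\tau|\le2\tr S\le p$.

To restore the trace, let $\Pi$ project onto eigenvectors $k-p+1,\dots,k$ if $\tau\ge0$, and onto eigenvectors $k+1,\dots,k+p$ otherwise. Then $0\preceq P^*-(\tau/p)\Pi\preceq I$, so
\[
P_j=\tfrac12\big(B+Z_j+P^*-(\tau/p)\Pi\big)\in\cF .
\]
On the range of $\Pi$, we have $|h_i|\le y$. Using $0\preceq HP^*\preceq|H|$ and $SP^*S+Z_j\preceq2S$, we obtain
\[
2\gap(P_j)=2\tr(HP^*S)-\ip H{SP^*S+Z_j}+\frac\tau p\ip H\Pi\le4\tr(|H|S)+py\le3py.\qedhere
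\]
\end{proof}

To \emph{measure} a matrix $Z\in\cF-\cF$ with variance $v$, we proceed as follows. Choose $P_1,P_2\in\cF$ with $P_1-P_2=Z$ so as to minimize $\hgap(P_1)+\hgap(P_2)$. Write each as a convex combination of at most $d$ arms, and play an arm of weight $\alpha$ for $\lceil2\alpha/v\rceil$ periods. The signed, weighted sum of the sample means is normal, with mean $\ip MZ$ and variance at most $v$. Add independent normal noise to make the variance exactly $v$, so that the error is independent of the past.

This takes at most $4/v+2d$ periods. If $Z$ is as in Lemma~\ref{lem:diff} and $y\ge\delta$, then Lemma~\ref{lem:prices} and $\Delta\le py$ show that the charge is
\begin{equation}\label{eq:charge}
O(py/v+dk).
\end{equation}

\paragraph{Preconditioning.}
Let $\theta=c_0/\ell$, where $c_0$ is a sufficiently small absolute constant. We call a symmetric matrix $\widehat H$ \emph{$y$-accurate} if $\pm(\widehat H-H)\preceq\theta D_y$. It is then also accurate at all larger scales. Put $\widehat D_y=|\widehat H|+yI$. The following lemma is proved in Appendix~\ref{app:compare}.

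\begin{lem}[Comparison of Absolute Values]\label{lem:compare}
If $y\ge\delta$ and $\widehat H$ is $y$-accurate, then $\widehat D_y\asymp D_y$, with constants that do not depend on $c_0$.
\end{lem}

Only traceless matrices can be measured, so we need a reference level. Let $R$ be $1/p$ times the projection onto the $p$ eigenvectors of $\widehat H$ whose eigenvalues are closest to zero. Since $D_y$ has $p$ eigenvalues at most $2y$, Lemma~\ref{lem:compare} gives $\tr(D_yR)\lesssim y$. Define
\[
\sigma=\ip{H-\widehat H}R,\qquad H_0=H-\sigma I .
\]
Neither depends on $y$, and $|\sigma|\lesssim\theta y$. For every symmetric $Z$,
\begin{equation}\label{eq:reference}
\ip{H_0}Z=\ip M{Z-(\tr Z)R}+(\tr Z)\ip{\widehat H}R ,
\end{equation}
and the last term is known to the policy.

\begin{lem}[Noisy Products]\label{lem:product}
Let $y\ge\delta$, and let $\widehat H$ be $y$-accurate. Given $s>0$ and $U\in\R^{d\times m}$ with $m\in\{k,d\}$, the policy can generate
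\[
\widehat D_y^{-1/2}H_0\widehat D_y^{-1/2}U+s\,\Xi,
\]
where $\Xi$ is a Gaussian matrix independent of the past. The charge is $O\big(dm\norm U^2/(ys^2)+d^2mk^2\big)$.
\end{lem}
\begin{proof}
By scaling, assume that $\norm U=1$. For each position $(a,b)$ in a $d\times m$ array, consider the $p$ positions $(a+j,b+j)$, $0\le j<p$, with indices taken cyclically. Place on them a row of a $p\times p$ Hadamard matrix, with zeros elsewhere. Using every row in turn gives a list of $dmp$ matrices $\Gamma$, each of rank $p$ and norm one. Each position is covered $p$ times, so
\begin{equation}\label{eq:frame}
\sum_\Gamma\ip W\Gamma\,\Gamma=p^2W\qquad\text{for all }W\in\R^{d\times m}.
\end{equation}

Let $A_y=\sqrt y\,\widehat D_y^{-1/2}$, so that $\norm{A_y}\le1$ and $A_yD_yA_y\lesssim yI$. Put $Z'=\sym(\Gamma U^\top)$ and $Z=A_yZ'A_y$. Then $\norm{Z'}\le1$ and $|\tr Z|\le\tr|Z'|\le p$. Splitting $Z'$ and $\tr Z$ into positive and negative parts, we can write $Z-(\tr Z)R$ as a difference of two positive semidefinite matrices with sum
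\[
S=A_y|Z'|A_y+|\tr Z|\,R\preceq2I,\qquad\tr(D_yS)\lesssim py .
\]
Lemma~\ref{lem:diff} thus applies to a fixed constant multiple of $Z-(\tr Z)R$.

By \eqref{eq:charge} and \eqref{eq:reference}, we can observe $\ip{H_0}Z=\ip{A_yH_0A_yU}\Gamma$ with variance $(pys)^2$, at charge $O(1/(pys^2)+dk)$. Multiply the observation by $\Gamma/(p^2y)$ and sum over the list. By \eqref{eq:frame}, the sum has the stated mean and covariance.
\end{proof}

\begin{lem}[Preconditioning]\label{lem:precond}
With probability at least $0.9$, step (a) returns a $\delta$-accurate $\widehat H$ at charge $O(\ell^3\cR)$.
\end{lem}
\begin{proof}
Start at the first $y=2^j\delta$ that is at least $2/\theta$. There, $\widehat H=0$ is $y$-accurate. We show how to halve $y$, and repeat this until $y=\delta$.

Apply Lemma~\ref{lem:product} with $U=I$ and $s=c\theta/\sqrt{d\ell}$. Symmetrize the output and multiply it on both sides by $\widehat D_y^{1/2}$, obtaining $\widetilde H=H-\sigma I+E$. For small $c$, Fact (F2) and Lemma~\ref{lem:compare} give $\pm E\preceq\theta D_y/4$ at all $O(\ell)$ scales, with probability at least $0.9$.

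The maps $t\mapsto t\pm\theta(|t|+y)/4$ are increasing, and $h_k=0$. Monotonicity of eigenvalues therefore gives $|\lambda_k(\widetilde H)+\sigma|\le\theta y/4$. The new estimate $\widehat H=\widetilde H-\lambda_k(\widetilde H)I$ thus satisfies
\[
\pm(\widehat H-H)\preceq\theta D_y/2\preceq\theta D_{y/2}.
\]
The total charge is $O(\ell^3d^3/\delta+\ell d^3k^2)$. Now use $\delta\ge\Delta/k$ and \eqref{eq:budget}.
\end{proof}

\paragraph{Global search.}
The subspace iteration works over the complex numbers. The reason is that, for a polynomial $F$, the mean of $\log|F|$ on the unit circle is at least $\log|F(0)|$. Call a random matrix $\Xi$ \emph{circular} if $e^{\ii\phi}\Xi$ has the law of $\Xi$ for every real $\phi$. For a fixed square matrix $W$ and an integrable circular $\Xi$, it follows that
\begin{equation}\label{eq:jensen}
\E\log|\det(W+\Xi)|\ge\log|\det W| .
\end{equation}

\begin{lem}[Noisy Subspace Iteration]\label{lem:iteration}
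Let $G$ have the same eigenvectors as $M$, with eigenvalues $g_i\in[1/2,3/2]$. Suppose that, for some $w_i\in[0,1]$,
\[
g_i\ge g_k+w_i/40\quad(i\le k),\qquad g_i\le g_k-w_i/40\quad(i>k).
\]
Let $\widehat X$ be an orthonormal basis of the range of $\widehat P\in\cG$. Let $X_0$ be an orthonormal basis of the range of $\widehat X+\Xi/\sqrt{dk}$, where $\Xi$ is complex Gaussian. Let $X_{t+1}$ be an orthonormal basis of the range of $GX_t+\Xi_t$, where $\Xi_t$ is circular, has a density, is independent of the past, and satisfies $\E\norm{\Xi_t}_F^2\le v$. Then $\bar P=L^{-1}\sum_{t<L}\operatorname{Re}(X_tX_t^\dagger)$ lies in $\cF$, and
\[
\E\sum_iw_ie_i(\bar P)\lesssim\frac{1+\mu(\widehat P)\log d}L+v .
\]
\end{lem}
\begin{proof}
The real part of a Hermitian projection is the average of it and its conjugate, so $\bar P\in\cF$. Work in the eigenbasis, and write $X[S]$ for the rows of $X$ in a set $S$. With $[k]=\{1,\dots,k\}$, the potential
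\[
\Phi(X)=\log\det(X^\dagger X)-\log\big|\det X[[k]]\big|^2
\]
is nonnegative and depends only on the range of $X$.

Condition on $X_t=X$, and let $P=XX^\dagger$. Apply \eqref{eq:jensen} to the second term of $\Phi$. For the first term, use the concavity of $\log\det$, together with $\E\,\Xi_t=0$ and $X^\dagger G^2X\succeq I/4$. This gives
\[
\E[\Phi(X_{t+1})\mid X_t=X]\le\Phi(X)+\log\beta+4v,\qquad\beta=\frac{\det(X^\dagger G^2X)}{\prod_{i\le k}g_i^2}.
\]
By the Cauchy--Binet formula,
\[
\beta=\sum_{|S|=k}|\det X[S]|^2\prod_{i\in S\setminus[k]}\frac{g_i^2}{g_k^2}\prod_{i\in[k]\setminus S}\frac{g_k^2}{g_i^2}.
\]
In either product, the factor with index $i$ is at most $1-w_i/60$. Let $W$ be diagonal, with entries $w_i/60$ for $i>k$ and zero otherwise. Dropping the second product gives
\[
\beta\le\det\big(X^\dagger(I-W)X\big)\le\exp\Big(-\sum_{i>k}w_iP_{ii}/60\Big).
\]
Complementary minors of a unitary matrix have equal moduli. We can therefore drop the first product instead, and apply the same argument to a basis of the range of $I-P$. This gives $\beta\le\exp(-\sum_{i\le k}w_i(1-P_{ii})/60)$. Thus $\log\beta\le-\sum_iw_ie_i(P)/120$.

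After summing over $t$, it remains to bound $\E\Phi(X_0)$. The first term of $\Phi(\widehat X+\Xi/\sqrt{dk})$ has mean at most $2$, by concavity. For the second, unitary invariance lets us take $\widehat X[[k]]$ diagonal, with entries $a_i\in[0,1]$ and $\sum_i(1-a_i^2)=\mu(\widehat P)$. By \eqref{eq:jensen}, we may delete the off-diagonal noise. A complex Gaussian scalar $\zeta$ has $\E\log|\zeta|^2>0$, so Jensen's formula gives
\[
-\E\log\big|a_i+\zeta/\sqrt{dk}\big|^2\le-\log\max\{a_i^2,1/(dk)\}\lesssim(1-a_i^2)\log d .
\]
Hence $\E\Phi(X_0)\lesssim1+\mu(\widehat P)\log d$.
\end{proof}

Iterating with $G$ linear in $M$ would be too slow. We use a bounded function of $M$ that has slope of order $1/\delta$ near $\lambda_k$. The result is an arm that is close to a good arm, although it need not be good itself.

\begin{lem}[Global Search]\label{lem:global}
Suppose that $\delta\le\Delta$ and that $\widehat H$ is $\delta$-accurate. With probability at least $0.7$, step (b) has charge $O(\ell^2\cR)$ and returns $P_0\in\cG$ such that
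\[
\min_{Q\in\cG}\big\{\gap(Q)+\delta\norm{Q-P_0}_F^2\big\}\lesssim\ell\varepsilon .
\]
\end{lem}
\begin{proof}
\emph{The filter.} Let $y$ range over $\delta,2\delta,4\delta,\dots$, up to the first value that is at least $4$. Define
\[
f(t)=\sum_y\frac{yt}{t^2+y^2}=\frac12\sum_y\sum_\pm\frac y{t\pm\ii y},\qquad G=I+\frac{f(H_0)}8,\qquad w_i=\min\Big\{1,\frac{|h_i|}\delta\Big\}.
\]
The function $f$ is odd, and geometric sums give $|f(t)|\le\min\{4,2|t|/\delta\}$. On $[-\delta/2,\delta/2]$, every term is increasing, and the first has slope at least $2/(5\delta)$. At each point of $[\delta/2,4]$, some term is at least $2/5$. For small $c_0$ we have $|\sigma|\le\delta/10$, so that $|f(-\sigma)|\le1/5$. It follows that $f(h_i-\sigma)-f(-\sigma)$ has the sign of $h_i$ and modulus at least $w_i/5$. Thus $G$ satisfies the hypotheses of Lemma~\ref{lem:iteration}.

\emph{Applying the filter.} Set $s^2=\varepsilon/(dk\delta)$, which lies in $[d^{-2},d^{-1}]$, and $L=\lceil\Delta/\varepsilon\rceil$. Fix a scale $y$ and a sign, and let
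\[
B=\widehat D_y(\widehat H\pm\ii yI)^{-1},\qquad E=\widehat D_y^{-1/2}(H_0-\widehat H)\widehat D_y^{-1/2}.
\]
Then $\norm B\le\sqrt2$ and $\norm E\lesssim\theta$, so $\norm{BE}\le1/2$. With $A_y=\sqrt y\,\widehat D_y^{-1/2}$ as before,
\[
y(H_0\pm\ii yI)^{-1}=A_y(I+BE)^{-1}BA_y .
\]
Given $X$ with orthonormal columns, start from $U_0=0$ and compute
\[
U_{j+1}=B(A_yX-EU_j-s\,\Xi^{(j)}),\qquad 0\le j<J=\lceil C\ell\rceil .
\]
We obtain $EU_j+s\,\Xi^{(j)}$ by applying Lemma~\ref{lem:product} to the real and imaginary parts of $U_j$ and subtracting the known term in $\widehat H$. The matrices $\Xi^{(j)}$ are therefore independent and complex Gaussian, and
\[
A_yU_J=\sum_{j<J}A_y(-BE)^jB\big(A_yX-s\,\Xi^{(J-1-j)}\big).
\]

Combine these outputs over all scales and signs as in the definition of $G$, and add $s$ times one more complex Gaussian matrix. The result is $\widetilde GX+\Xi'$, where $\widetilde G$ is a fixed matrix with $\norm{\widetilde G-G}\lesssim\ell2^{-J}$. The noise $\Xi'$ is circular and independent of $X$, and $\E\norm{\Xi'}_F^2\lesssim\ell dks^2=\ell\varepsilon/\delta$. Because of the last noise term, replacing $\widetilde G$ by $G$ changes the law of the result by $O(\ell2^{-J}\sqrt k/s)$ in total variation. Over $L$ steps, this adds up to at most $0.1$ if $C$ is large.

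We have $\E\norm{U_j}^2\lesssim1+ds^2\lesssim1$. By Lemma~\ref{lem:product} and \eqref{eq:budget}, the expected charge for $L$ steps is
\[
O\Big(\frac{L\ell dk}{\delta s^2}+L\ell^2d^2k^3\Big)=O\Big(\frac{\ell(dk)^2\Delta}{\varepsilon^2}+\ell^2d^4k\Big)=O(\ell^2\cR).
\]

\emph{The output.} Run the iteration of Lemma~\ref{lem:iteration} in this way, with $\widehat P$ an optimal arm for $\widehat M$. Then draw $P_0\in\cG$ at random with mean $\bar P$. Since $\gap(\widehat P)\lesssim\Delta=p\delta$, inequality \eqref{eq:mu} gives $\mu(\widehat P)\lesssim p$. Also, $p/L\le\varepsilon/\delta$. For the iteration with $G$, we conclude that
\[
\Omega=\sum_i\min\{\delta,|h_i|\}\,e_i(P_0)\qquad\text{satisfies}\qquad\E\,\Omega\lesssim\ell\varepsilon .
\]
By Markov's inequality and the total variation bound, with probability at least $0.7$ we have both $\Omega\lesssim\ell\varepsilon$ and a charge of $O(\ell^2\cR)$.

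\emph{A good arm near $P_0$.} On $\cG$, the function to be minimized equals the affine function $\gap(Q)+2\delta(k-\ip Q{P_0})$. It therefore suffices to find a point of $\cF$ at which the latter is at most $7\Omega$.

Let $\Pi_+$ and $\Pi_0$ project onto the eigenvectors with $h_i>\delta$ and with $|h_i|\le\delta$, respectively. Put $Q=\Pi_++\Pi_0P_0\Pi_0$ and $\tau=\sum_{|h_i|>\delta}e_i(P_0)$. Then $\ip H{P^*-Q}=\Omega-\delta\tau$ and $|\tr Q-k|\le\tau$. The squares of the off-diagonal entries in row $i$ of $P_0$ sum to at most $e_i(P_0)$. Hence
\[
\ip Q{P_0}=\tr(\Pi_+P_0)+\tr(\Pi_0P_0)-\norm{(I-\Pi_0)P_0\Pi_0}_F^2\ge k-2\tau .
\]
Since $\tr\Pi_+\le k\le\tr(\Pi_++\Pi_0)$, we can move $Q$ along a segment towards $\Pi_+$ or $\Pi_++\Pi_0$ until its trace is $k$. The change is semidefinite, is supported on the range of $\Pi_0$, and has trace at most $\tau$ in modulus. It alters $\ip HQ$ by at most $\delta\tau$, and $\ip Q{P_0}$ by at most $\tau$. The resulting point of $\cF$ has value at most $\Omega+6\delta\tau\le7\Omega$.
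\end{proof}

\paragraph{Local search.}
Let $\psi(Q)=\gap(Q)+\delta\norm{Q-P_0}_F^2$ if $\delta\le\Delta$, and let $\psi(Q)=\gap(Q)$ otherwise. If the preceding steps succeed, then in both cases $\min_\cG\psi\le C_1\ell\varepsilon$ for an absolute constant $C_1$.

\begin{lem}[Local Search]\label{lem:local}
Suppose that $\widehat H$ is $\delta$-accurate and that $\min_\cG\psi\le C_1\ell\varepsilon$. With probability at least $0.9$, step (c) has charge $O(\ell\cR)$ and returns an arm with gap at most $4C_1\ell\varepsilon$.
\end{lem}
\begin{proof}
Write $\norm U_D=\norm{D_\delta^{1/2}U}_F$. By \eqref{eq:distance}, together with \eqref{eq:mu} when $\delta>\Delta$,
\begin{equation}\label{eq:growth}
\norm{Q-Q'}_D^2\lesssim\psi(Q)+\psi(Q')\qquad(Q,Q'\in\cG).
\end{equation}
Every arm has $\psi\le4k$. Start from any arm $Q$ with $b=4k$. We show how to pass from $\psi(Q)\le b$ to $\psi(Q)\le b/2$, and we repeat this while $b\ge4C_1\ell\varepsilon$.

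Let $\mathcal B=\{Q'\in\cG:\norm{\widehat D_\delta^{1/2}(Q'-Q)}_F^2\le Cb\}$. For large $C$, this set contains a minimizer of $\psi$, by \eqref{eq:growth} and Lemma~\ref{lem:compare}. For $Q'\in\mathcal B$, split $U=Q'-Q$ as $U_1+U_2$, where
\begin{align*}
U_1&=(I-Q)Q'Q+QQ'(I-Q),\\
U_2&=(I-Q)Q'(I-Q)-Q(I-Q')Q=U(2Q'-I)U .
\end{align*}
Since $U$ and $U_1$ are traceless, $\gap(Q)-\gap(Q')=\ip M{U_1}+\ip H{U_2}$. The second term is already known well enough: for small $c_0$,
\[
|\ip{H-\widehat H}{U_2}|\le\theta\norm U_D^2\le b/16 .
\]

To estimate the first term, use the reflected arm $Q''=(2Q-I)Q'(2Q-I)$. We have $U_1=(Q'-Q'')/2$, so one play of each of $Q'$ and $Q''$ gives a noisy observation of $\ip M{U_1}$. Moreover, $Q''-Q=2U_2-U$ and $\norm U\le1$, so $\norm{Q''-Q}_D\le3\norm U_D$. By \eqref{eq:distance} and the triangle inequality, both arms have gap $O(b)$.

The matrices $U_1$ lie in a linear space of dimension $k(d-k)$. By Fact (F1), $O(\ell(dk)^2/b^2+(dk)^2)$ plays suffice to estimate $\ip M{U_1}$ within $b/16$, uniformly over $\mathcal B$. With a suitable constant, this succeeds in all $O(\ell)$ repetitions with probability at least $0.9$.

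We then know $\psi(Q')-\psi(Q)$ within $b/8$ on $\mathcal B$. A minimizer of the estimate has $\psi\le\min_\cG\psi+b/4\le b/2$, as required. Each play is charged $O(b+\Delta)$. Summing over $b$ gives a total of $O(\ell(dk)^2\Delta/\varepsilon^2+\ell d^2k^3)=O(\ell\cR)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that pricing succeeds and that $C_0$ is large. By Lemmas~\ref{lem:precond}, \ref{lem:global} and~\ref{lem:local}, each trial at the value of $\delta$ analyzed above stays within budget and outputs an arm with gap $O(\ell\varepsilon)$, with probability at least $1/2$. So, with probability at least $1-2/T$, pricing succeeds and some trial outputs such an arm. The complementary event contributes at most $4k$ to the regret.

On the good event, pricing costs $O(\ell\cR)$. There are $O(\ell^2)$ trials. By Lemma~\ref{lem:prices}, the regret of each is at most a constant times its charge, whatever its value of $\delta$. Exploration therefore costs $O(\ell^5\cR)$. By Fact (F3), exploitation costs $O(T\ell\varepsilon+\sqrt{\ell^3T}+\ell^2k)$ in expectation. The total is $O(\ell^5\cR)$.
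\end{proof}

\section{Bounds for Pure Exploration}
\label{sec:simple}

Suppose now that the policy recommends an arm $P$ after $T$ periods, and is judged only by its \emph{simple regret} $\E\gap(P)$. There is then no need to learn where exploration is cheap.

\begin{thm}[Simple Regret]
There is an absolute constant $d_0$ such that for $d\ge d_0$, $1\le k\le d/2$ and $T\ge d^6$, the minimax simple regret over $\norm M\le1$ lies between $c\,dk/\sqrt T$ and $C\,dk\log d/\sqrt T$.
\end{thm}
\begin{proof}
For the lower bound, use the instance of Section~\ref{sec:lower} without its second term. Take $n=\lfloor d/4\rfloor$, $q=\min\{k,\lfloor n/4\rfloor\}$ and $\eta=cd/\sqrt T$. If the average simple regret is at most $\eta q/5$, then the block $\bar Y=AU^\top$ of the recommended arm satisfies $\E\ip Y{\bar Y}\ge q/5$. The proof of \eqref{eq:logdet} applies unchanged and gives
\[
\frac n{50}\le\frac{\E\tr N}\Lambda\le\frac{50Tk\eta^2}{nq}.
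\]
This is false for small $c$, because $q\asymp k$ and $n\asymp d$.

For the upper bound, let $H_0=M-(\tr M/d)I$, and let $p$ be the largest power of two not exceeding $k$. Repeat the construction in Lemma~\ref{lem:product} with $I$ in place of $A_y$ and $I/d$ in place of $R$. Lemma~\ref{lem:diff}, with $y=2$, shows that the measurements are feasible, and we may use any decomposition to make them. For $U\in\R^{d\times k}$ with $\norm U\le1$, this produces $H_0U+s\,\Xi$ in $O(d/s^2+d^2k^2)$ periods.

With $s^2=1/\sqrt T$, we can afford $L=\lfloor c\sqrt T/d\rfloor$ steps of Lemma~\ref{lem:iteration} for $G=I+H_0/4$ and $w_i=|h_i|/2$, starting from any arm. Recommend a random arm with mean $\bar P$. Its expected gap is $O(k\log d/L+dks^2)$.
\end{proof}

\section{Conclusion}

For stochastic bandit PCA with $k\le d/2$ components, the minimax regret at long horizons is $d^{5/4}k^{3/4}\sqrt T$, up to logarithmic factors. The rate comes from a tradeoff between learning which subspaces are cheap to explore and exploring them without that knowledge. We have not determined the logarithmic factors, the rate at short horizons, or the improvement available when $M$ has low rank. It also remains open whether a policy that runs in polynomial time attains the same bound.

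\appendix

\section{Standard Results}
\label{app:facts}

\begin{itemize}
\item[(F1)] Let $\mathcal A$ be a compact set spanning a space of dimension at most $N$. Suppose that a query at $a\in\mathcal A$ returns a fixed linear function of $a$, plus independent centered normal noise of a common variance at most one. For every $n>0$, there is a design with at most $n+N^2$ queries whose Gram matrix $V$ satisfies $a^\top V^{-1}a\le N/n$ on $\mathcal A$, with the inverse taken on the span. This is the Kiefer--Wolfowitz theorem with rounding \citep[Theorem 21.1]{LS20}.

Hence the least squares error at each $a$ is centered normal with variance at most $N/n$. By the Cauchy--Schwarz inequality, the largest error is at most $\sqrt{N/n}\,\norm g$, for a standard normal vector $g\in\R^N$.

\item[(F2)] For an $a\times b$ Gaussian matrix $\Xi$ with $a\ge b$, the smallest singular value has mean at least $\sqrt a-\sqrt b$. Moreover, $\Pr\{\norm\Xi>\sqrt a+\sqrt b+t\}\le e^{-t^2/2}$ for $t\ge0$ \citep[Theorem II.13]{DS01}.

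\item[(F3)] On $K$ arms with standard normal errors, UCB has expected regret at most $8\sqrt{KT\log T}$ plus three times the sum of the gaps. Both the regret and the gaps are measured against the best of these arms \citep[Theorem 7.2]{LS20}.
\end{itemize}

\section{Proofs of Lemmas~\ref{lem:prices} and~\ref{lem:compare}}

\subsection{Proof of Lemma~\ref{lem:prices}}
\label{app:prices}

Let $\mathcal N\subset\cG$ be a net of Frobenius radius $\Delta/\sqrt d$. By covering the $d\times k$ orthonormal bases, we can arrange that $\log|\mathcal N|\lesssim dk\ell$. For any reward matrix of norm at most one, passing to the nearest net point changes the gap by at most $\Delta$. It therefore changes $\gap+\Delta$ by a factor of at most two. Let $g$ be the gap relative to the best net point, so that $g\le\gap\le g+\Delta$.

Initially, every net point is active. Let $b$ decrease through the values $2^j\Delta$, from the one in $[k,2k)$ down to $\Delta$. At level $b$, estimate the rewards of all active arms within $b/8$. By (F1) and a union bound, $O(\ell d^3k/b^2+d^4)$ plays of active arms suffice, with total failure probability at most $1/T$. Discard the arms whose estimate trails the largest estimate by more than $3b/4$, and give them the label $b$. Give the final survivors the label $\Delta$.

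Suppose that all estimates are accurate. By induction, the best net point is never discarded, and the arms active at level $b$ have $g\le2b$. Those discarded at that level have $g>b/2$. The regret of the phase is thus $O(\ell d^3k/\Delta+d^4k)=O(\ell\cR)$, and an arm $P$ with label $b$ satisfies
\[
b/2\le\gap(P)+\Delta\le4b .
\]
Let $\widehat M$ be any symmetric matrix of norm at most one whose gap function satisfies these inequalities on $\mathcal N$. One exists, since $M$ qualifies. Then $\hgap+\Delta\asymp\gap+\Delta$ on $\mathcal N$, and hence on $\cG$. Both sides are affine, so the relation extends to $\cF$. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}
\label{app:compare}

For $z\ge y$, let $R_z=(H-\ii zI)^{-1}$ and $\widehat R_z=(\widehat H-\ii zI)^{-1}$. We have $\norm{D_z^{1/2}R_zD_z^{1/2}}\le\sqrt2$, and $\widehat H$ is $z$-accurate. The Neumann series gives
\[
\norm{D_z^{1/2}(\widehat R_z-R_z)D_z^{1/2}}\le\frac{2\theta}{1-\sqrt2\,\theta}\le4\theta .
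\]
It follows that $\pm\operatorname{Im}(\widehat R_z-R_z)\preceq4\theta D_z^{-1}$. Let $z$ range over $y,2y,4y,\dots$, and define
\[
\varphi(t)=\sum_z\operatorname{Im}\frac1{t-\ii z}=\sum_z\frac z{t^2+z^2}.
\]
Splitting the sum at $z=|t|$ shows that $\varphi(t)\asymp1/(|t|+y)$ for all real $t$. Since $\norm H\le2$ and $y\ge\Delta/k\ge T^{-1/2}$, we also have $\sum_zD_z^{-1}\lesssim\ell D_y^{-1}$. Therefore,
\[
\pm\big(\varphi(\widehat H)-\varphi(H)\big)\preceq C\theta\ell\,D_y^{-1}\preceq\tfrac12\varphi(H)
\]
when $c_0$ is small. Thus $\widehat D_y^{-1}\asymp\varphi(\widehat H)\asymp\varphi(H)\asymp D_y^{-1}$, and taking inverses completes the proof. \qed

\end{document}
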